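# Learning Multiple Classes with One Question per Input

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online multi-class learning with an annotator who answers a single question about each label, where the learner may choose any question it likes. Suppose the inputs lie in the unit ball and the $C$ classes are separated with unit margin by a linear model of norm $U$. With full labels the Perceptron makes $O(U^2)$ mistakes. With unlimited computation, one yes-no question per input gives $O(U^2\log C)$. We show that for polynomial-time learners the Perceptron bound is squared. Under the standard Learning with Errors (LWE) assumption, an adaptive adversary can force $U^{4-\varepsilon}$ expected mistakes, with $C$ polynomial in $U$, however the questions are chosen. We match this with an efficient algorithm that makes $O(U^4\log^2C)$ expected mistakes, and extend both bounds to questions with any number of answers. In the same setting, no output code, fixed or adaptive, improves by a power of $C$ on the bound obtained by asking about a random class. Against an oblivious adversary we prove the weaker lower bound $U^{3-\varepsilon}$.

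## 1 Introduction

Picking the right label out of thousands is slow, while answering "is this an animal?" is fast. A system that learns from a busy user may get one such answer per input and no more. It must then decide what to ask. It can ask about one class, compare two classes, or split the classes into two large groups.

Cohen and Crammer [8] introduced this problem as an application of their shared-annotator framework. They treated one-vs-rest and one-vs-one questions, and proposed error-correcting output codes as a next step. There is good reason to expect a large gain from codes. A question about a single class is almost always answered "no", whereas a balanced split yields a full bit, and a label has only $\log_2 C$ bits. Indeed, if running time is ignored, balanced questions reduce the price of limited feedback from a factor of $C$ to a factor of $\log C$.

Our main result is that, assuming LWE is hard, an efficient learner facing an adaptive adversary cannot obtain this gain. The result holds on separable data, for improper learners, and for every way of choosing questions, including those that depend on the current input and on the entire past. It is also tight. If a question may have $A\le\min\{C,U^2\}$ answers, the mistake bound of efficient learning is

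$$U^2\cdot\frac{\min\{C,U^2\}}{A},$$

up to arbitrarily small powers of $U$, when $C$ and $U$ are polynomially related. Thus one bit per input is nearly as informative as the whole label, yet an efficient learner needs almost all the bits before it approaches the Perceptron.

We first define the setting and describe an algorithm, called SOAP, that attains this bound. We then state the lower bounds, and derive their consequences for output codes and for multi-task learning with a shared annotator. Related work is discussed last, and the proofs are in the appendix.

## 2 Problem Setting

There are $C\ge2$ classes and a finite number of rounds. On round $t$ an adversary fixes an input $\mathbf x_t\in\mathbb R^d$ with $\|\mathbf x_t\|\le1$ and a label $y_t$. The learner sees $\mathbf x_t$ and predicts $\hat y_t$. It then chooses a *question*, which is any map $h_t$ from classes to $\{1,\dots,A\}$, and is told $h_t(y_t)$. Yes-no questions have $A=2$. Asking $b$ yes-no questions in sequence about the same input is a question with $A=2^b$. We write $M$ for the number of rounds with $\hat y_t\ne y_t$.

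For $U\ge1$, the best hinge loss in hindsight is

$$L=\min_{\sum_c\|\mathbf u_c\|^2\le U^2}\ \sum_t\ \max_{c\ne y_t}\big(1-(\mathbf u_{y_t}-\mathbf u_c)^\top\mathbf x_t\big)_+ .$$

An adversary is *separable with norm $U$* if $L=0$ on every run. The minimizer may depend on the run. An *adaptive* adversary sees the predictions and questions of earlier rounds, and an *oblivious* one does not. Neither sees the current question or the learner's private state. All our upper bounds hold against adaptive adversaries.

A learner is *efficient* if its running time is polynomial in $C$, $U$, the number of rounds and the bit length of the inputs. It may be randomized, may know all these parameters, and may predict by any rule.

Our lower bounds use the following assumption. Let $\chi$ be the distribution on the integers $|e|\le n$ with weights proportional to $\exp(-\pi e^2/9n)$.

**Assumption (LWE).** *Let $q=q(n)$ be any sequence of primes with $n^2\le q\le n^{O(1)}$. No polynomial-size circuit family recovers a secret $\sigma\sim\chi^n$ with non-negligible probability from polynomially many samples $(\xi,\langle\xi,\sigma\rangle+e \bmod q)$, where $\xi\in\mathbb Z_q^n$ is uniform and $e\sim\chi$.*

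This is Regev's search problem [18], in the equivalent form where the secret is drawn from the noise distribution [1]. We need only a polynomial modulus and polynomial hardness.

## 3 SOAP: Shrunken One-Answer Perceptron

The algorithm asks a uniformly random question. If the answer rules out its prediction, it demotes the predicted class and promotes every class that agrees with the answer. It also demotes the remaining classes slightly, so that the expected update is that of the multi-class Perceptron.

This puts noise in all $C$ weight vectors. To keep the noise from accumulating, the algorithm multiplies each vector by a gate, which stays near zero until the vector is longer than noise would explain. The pseudo-code is in Fig. 1, where $\beta=\ln(2C)$. A round takes $O(Cd)$ arithmetic operations.

> **Parameters:** epoch length $N$, and $\lambda^2=\beta\,(1+101N/(A-1))$.
> **Initialize:** $\theta_c=\mathbf 0$ for every class $c$.
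> **for** $t=1,2,\dots$ **do**
> 1. Compute the gates $\pi_c=\big(1+Ce^{-\|\theta_c\|^2/\lambda^2}\big)^{-1}$.
> 2. Predict $\hat y_t\in\arg\max_c\pi_c\,\theta_c^\top\mathbf x_t$.
> 3. Draw the values $h_t(c)$ independently and uniformly, and receive $z=h_t(y_t)$.
> 4. If $h_t(\hat y_t)\ne z$, update $\theta_c\leftarrow\theta_c+\alpha_c\mathbf x_t$ for all $c$. Here $\alpha_{\hat y_t}=-1$, $\alpha_c=1$ if $h_t(c)=z$, and $\alpha_c=-1/(A-1)$ otherwise.
> 5. After every $N$ updates, reset all $\theta_c$ to $\mathbf 0$.

Figure 1: SOAP.

## 4 Analysis

The first theorem shows that the price of a single question is at most quadratic, apart from logarithms of the number of classes.

**Theorem 1** *Let $D=\min\{C,U^2\}$, and run SOAP with $N=\lceil c_1U^2\beta(1+D\beta/A)\rceil$ for a sufficiently large absolute constant $c_1$. Against every adaptive adversary,*

$$\mathbb E[M]\le6\,\mathbb E[L]+O\!\left(U^2\log C+\frac{U^2\min\{C,U^2\}}{A}\log^2C\right).$$

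The last term is not needed if computation is free. We show this with the weighted-copies technique of Auer and Long [2].

**Proposition 2** *For $A=2$ there is a learner, not efficient, with $\mathbb E[M]\le16(\mathbb E[L]+U^2)\ln(2C)$ against every adaptive adversary.*

Our main theorem states that efficient learners do need it.

**Theorem 3** *Assume LWE. For every $\varepsilon\in(0,\frac12]$ and every efficient learner, there are infinitely many $k$ with the following property. For all integers $2\le A\le k<C\le k^{1/\varepsilon}$ and $1\le m\le k^{1/\varepsilon}$, some adaptive adversary is separable with $U^2=mk^{1+\varepsilon}$ and forces*

$$\mathbb E[M]\ge\frac{m\,k^{2-\varepsilon}}{A}.$$

Two choices of parameters show that this matches Thm. 1. With $m=1$ and $C\ge U^2$, the lower bound is at least $U^{4-6\varepsilon}/A$. With $C=k+1$, it is of order $C^{1-2\varepsilon}U^2/A$.

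The proof starts from a rare class, of frequency $f$, that is hidden under random noise of rate $p$. We use LWE to build such a class that has a large margin and stays hidden from efficient learners for nearly $p/f^2$ rounds. In our problem, however, there is almost no noise to hide under. The learner picks the questions, and each truly random label uses up norm.

We therefore make the classes hide one another. A tiny amount of true noise hides a first level of rare events. These then act as noise for a second, more frequent level, and so on. The difficulty is that a large-margin class is never fully pseudorandom, since it correlates with the input. We show that it can be replaced by a small *signed* rate that retains this correlation, and that these rates have a positive sum over every large set of classes the learner asks about. Finally, a learner can always learn a few classes by concentrating on them. The adversary withdraws those classes, and this is its only use of adaptivity.

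Without adaptivity we still obtain a polynomial gap, though not a matching one.

**Theorem 4** *Assume LWE. For every $\varepsilon\in(0,\frac12]$ and every efficient learner, there are infinitely many $k$ with the following property. For $C=k+1$ and every $2\le A\le k$, some oblivious adversary is separable with $U^2=k^{1+\varepsilon}$ and forces $\mathbb E[M]\ge k^{3/2-\varepsilon}/A$.*

## 5 From General Questions to Codes and Shared Annotators

### 5.1 Output Codes

Consider the naive learner that draws $A-1$ classes at random and asks which of them, if any, is correct. When this reveals the label of a misclassified input, it makes a Perceptron update. Each mistake causes an update with probability $(A-1)/C$, and there are at most $2L+2U^2$ updates (Appendix A.2). On separable data it therefore makes at most $2CU^2/(A-1)$ expected mistakes.

**Corollary 5** *Assume LWE, and fix $\delta>0$ and any function $2\le A(C)<C$. No efficient learner has $\mathbb E[M]=O(C^{1-\delta}U^2/A)$ against all separable adaptive adversaries.*

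This is Thm. 3 with $C=k+1$ and $\varepsilon<\delta/2$. It covers one-vs-rest questions ($A=2$), one-vs-one questions ($A=3$), the columns of any output code, and any hierarchy of classes. The code or hierarchy may be rebuilt on every round.

### 5.2 Multiple Tasks

Now take $K$ binary tasks with a common input and at most one positive label per round. Suppose they are separable with unit margin and $\sum_i\|\mathbf u_i\|^2\le U^2$. With a uniform prior, the worst-case bound of [8] is $KU^2$. One might hope to remove the factor $K$ by letting the annotator answer any yes-no question about the whole label vector.

**Corollary 6** *With such an annotator, an unrestricted learner makes $O(U^2\log(2K))$ expected mistakes in total. Assuming LWE, for no $\delta>0$ does an efficient learner make $O(K^{1-\delta}U^2)$ against all adaptive adversaries of this kind.*

To see this, add a class $0$ for the all-negative label vector. The first claim is Prop. 2 with $\mathbf u_0=\mathbf 0$, because a multi-class mistake causes at most two binary mistakes. Conversely, a correct label vector gives a correct class. The instance built for Thm. 3 has unit margin in each of its $K=k$ binary tasks, within the same norm bound (Appendix A.5), which gives the second claim.

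## 6 Related Work and Conclusion

The multi-class Perceptron and its $O(U^2)$ bound appear in [9]. Kakade et al. [16] studied bandit feedback, where the only question is whether the prediction was right. For that model, Daniely and Helbertal [10] gave an inefficient $\tilde O(CU^2)$ bound. Beygelzimer et al. [5] gave an efficient $O(CU^2)$ bound under one-vs-rest separability, and showed that finding a consistent linear model is NP-hard. The mistake lower bounds in these two papers rest on the low information content of bandit feedback. By Prop. 2, such arguments cannot give more than a logarithmic factor when questions are free.

Decoupling the query from the prediction was studied for bandits by Avner et al. [3], and with inputs by Cohen and Crammer [8], whose work is closest to ours. Output codes for classification are due to Dietterich and Bakiri [14]. Hu et al. [15] experiment with yes-no questions about groups of classes, allowing repeated questions on one input. Bhattacharjee and Manwani [6] give mistake bounds for candidate label sets, under a separability condition that involves the sets themselves.

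Gaps between information and efficient learning are known for sparse halfspaces [11] and sparse principal components [4]. The quadratic cost of finding a rare halfspace under random noise was identified by Diakonikolas et al. [12], for statistical queries and low-degree tests, and it motivated our construction. Turning LWE samples into halfspace examples by rejection sampling and polynomial features follows [13, 19]. The search-to-decision step is Regev's [18], and the update in SOAP is a hashing estimator in the spirit of [7].

In summary, under LWE and against adaptive adversaries, freedom to choose the questions does not prevent the Perceptron bound from being squared. We did not determine the exponent for oblivious adversaries, which for yes-no questions lies between $3$ and $4$. It is also open whether the factors $U^{\varepsilon}$ can be reduced to logarithms.

# A Supplementary Material

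## A.1 Proof of Thm. 1

**Proof:** Take a model that attains $L$. Set to zero every vector of norm below $1/4$, and double the others. A margin $\gamma$ becomes at least $2\gamma-1$, so the new model $\mathbf u'$ has loss at most $2L$. It also satisfies $\sum_c\|\mathbf u'_c\|^2\le4U^2$ and $\sum_c\|\mathbf u_c'\|\le R:=8U\sqrt D$.

Let $\phi(\theta)=\lambda^2\ln(1+e^\zeta)$ with $\zeta=\|\theta\|^2/\lambda^2-\ln C$. The gate is $\pi=e^\zeta/(1+e^\zeta)$, and

$$\nabla\phi=2\pi\theta,\qquad \pi\le\min\{1,\phi/\lambda^2\},\qquad\|\theta\|\le\sqrt{\phi}+\lambda\sqrt\beta. \tag{1}$$

Since $(1-\pi)\zeta\le1$, the Hessian $2\pi I+4\pi(1-\pi)\theta\theta^\top/\lambda^2$ has norm at most $10\beta\pi$.

Within distance $1$ of $\theta$, the gate grows by a factor of at most $e^3$. Indeed, if $\zeta\ge0$ then $\pi\ge1/2$. Otherwise $\zeta$ grows by at most $(2\lambda\sqrt\beta+1)/\lambda^2\le3$. Hence, for $|\alpha|\le1$,

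$$\phi(\theta+\alpha\mathbf x_t)\le\phi(\theta)+2\alpha\pi\,\theta^\top\mathbf x_t+101\beta\pi\alpha^2. \tag{2}$$

Condition on the past, on $(\mathbf x_t,y_t)$, and on an update taking place. Then $\alpha_{y_t}=1$ and $\alpha_{\hat y_t}=-1$, while every other $\alpha_c$ has mean $0$ and variance $1/(A-1)$. By the choice of $\hat y_t$, the linear terms in Eq. (2) have a non-positive expected sum. So the new value $\Phi'$ of $\Phi=\sum_c\phi(\theta_c)$ satisfies

$$\mathbb E[\Phi']\le\Phi+202\beta+\frac{101\beta\,\Phi}{\lambda^2(A-1)}\le\Big(1+\frac1N\Big)\Phi+202\beta .$$

An epoch starts with $\Phi\le\lambda^2$. When it ends, after $N$ updates or at the last round, we therefore have $\mathbb E[\Phi]\le e(\lambda^2+202\beta N)=O(\beta N)$.

Let $\nu_c$ be the part of $\theta_c$ added on rounds with $c\notin\{y_t,\hat y_t\}$, and let $\Psi=\sum_c\phi(\nu_c)$. The same calculation gives $\mathbb E[\Psi]\le e\lambda^2$.

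If the epoch has $N$ updates and $\mathbf u'$ has loss $L'$ on it, then Eq. (1) gives

$$N-L'\le\sum_c\mathbf u_c'^\top(\theta_c-\nu_c)\le Z:=2U(\sqrt\Phi+\sqrt\Psi)+2R\lambda\sqrt\beta .$$

The variable $Z$ does not depend on $\mathbf u'$. Given the history at the start of any epoch, and for $c_1$ large enough,

$$\mathbb E[Z]=O\big(U\sqrt{\beta N}+R\beta+R\beta\sqrt{N/A}\big)\le N/4 .$$

Let $G$ count the complete epochs. Summing over epochs gives $N\,\mathbb E[G]\le2\,\mathbb E[L]+\frac N4(\mathbb E[G]+1)$. There are at most $N(G+1)$ updates, and each mistake causes one with probability at least $1/2$. Thus $\mathbb E[M]\le6\,\mathbb E[L]+3N$. ∎

## A.2 Proof of Prop. 2

**Proof:** Suppose a multi-class Perceptron makes $j$ updates, each on an input that it misclassifies. Its squared norm is then at most $2j$, and its inner product with the best model is at least $j-L$. So $j-L\le U\sqrt{2j}$, which gives $j\le2L+2U^2$.

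Keep a weighted pool of Perceptrons, starting from the zero model with weight $1$. Predict by weighted plurality and ask a uniformly random yes-no question. If the answer rules out $\hat y_t$, replace each member whose prediction is ruled out by $C-1$ children. Each child is updated with a different guess of the label, and gets a fraction $1/(2C)$ of its parent's weight.

On a mistake, the answer rules out $\hat y_t$ with probability $1/2$. Let $\mu_c$ be the fraction of the weight that predicts $c$. Given that event, the expected fraction replaced is $\mu_{\hat y_t}+(1-\mu_{\hat y_t}-\mu_{y_t})/2\ge1/2$, and at least half of the replaced weight is lost. Each mistake thus lowers the logarithm of the total weight by at least $1/8$ in expectation.

The member whose guesses were all correct has weight at least $(2C)^{-(2L+2U^2)}$. Comparing the two estimates proves the claim. ∎

## A.3 A Rare Event with a Pseudorandom Cover

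From here on $n\to\infty$, and inequalities are claimed for large $n$. *Negligible* means $n^{-\omega(1)}$, and an event is *overwhelmingly likely* if its complement has negligible probability. Efficient procedures are polynomial-size randomized circuits. A circuit can hard-wire the worst choice of a round or parameter, so negligible bounds hold uniformly over such choices. We round the probabilities of $\chi$ to $n$-bit rationals, which is a negligible change.

Fix a constant $r\ge3$ and a prime $q\le n^{O(1)}$, and set

$$g=n^{3r},\qquad s=\lceil(2nq)^{1/r}\rceil,\qquad\rho=(2n+1)/q .$$

We assume that $2n^2s<q$ and $\rho\le g^{-5}$.

A *block* is a random matrix $X\in\mathbb Z^{n\times r}$ with independent entries, each the difference of two independent uniform elements of $\{1,\dots,s\}$. A *key* is $\sigma=\sigma'-\sigma''$, with $\sigma',\sigma''\sim\chi^n$ independent. Put $v=X^\top\sigma$, computed over the integers. The key *fires* if $v=0$, and $F(v)$ is the indicator of this event. All coordinates of $v$ lie in $(-q,q)$, so a nonzero $v$ is also nonzero modulo $q$.

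For $a\in\mathbb Z_q^r$, let $P_a$ be the law modulo $q$ of the inner product of $a$ with one row of a block. Call $a$ *good* if $\max P_a\le(1+1/n)/q$.

At least half of all $a$ are good. To see this, note that the Fourier transform $\psi$ of one entry is non-negative and has average $1/s$ over $\mathbb Z_q$. By Fourier inversion, $q\max P_a\le1+\sum_{j\ne0}\prod_{i=1}^r\psi(ja_i)$. For uniform $a$ the sum has mean $(q-1)/s^r\le1/(2n)$, and Markov's inequality applies.

The *flag* of a block is a random bit. Draw a uniform good $a$ and $e\sim\chi$, and set the flag to $1$ if $\langle a,v\rangle+e$ is congruent modulo $q$ to an integer in $[-n,n]$. If $v=0$, the flag is always $1$. If $v\ne0$, then $\langle a,v\rangle$ is uniform for uniform $a$, and conditioning on goodness at most doubles a probability. Thus

$$\Pr[\text{flag}=1\mid v]=F(v)+w(v),\qquad w(0)=0,\qquad 0\le w\le2\rho .$$

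Define the *signed rate* $\omega(v)=\rho-w(v)\in[-\rho,\rho]$. Since $r$ is constant, $P_a$, $w$ and $\omega$ can be computed efficiently by enumeration.

**Lemma 7** *(i) With overwhelming probability a block $X$ is* typical, *meaning that $\Pr_\sigma[v=0]\le2\rho$ and $\mathbb E_\sigma[\omega(v)]\ge4\rho/g$.*

*(ii) Assume LWE. Draw a key, and reveal a constant number of independent pairs $(X,X^\top\sigma)$, called hints. Then polynomially many further independent pairs $(X,\mathrm{flag})$ are computationally indistinguishable from pairs whose flags are independent Bernoulli$(\rho)$ bits.*

**Proof:** (i) The key has collision probability at most $2^{-n}$ modulo $q$. By the leftover hash lemma [17], for uniform $\xi$ the law of $\langle\xi,\sigma\rangle$ is at expected statistical distance at most $\sqrt{q2^{-n}}$ from uniform. For good $a$, the vector $\xi=Xa\bmod q$ has density at most $(1+1/n)^n<3$ relative to uniform, and $\langle\xi,\sigma\rangle=\langle a,v\rangle$. So with overwhelming probability over $X$,

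$$\big|\mathbb E_\sigma[F(v)+w(v)]-\rho\big|\le\rho/g .$$

This gives the first property. It also gives $\mathbb E_\sigma[\omega]\ge\Pr_\sigma[v=0]-\rho/g$.

Now $\Pr_\sigma[v=0]$ is the collision probability of $X^\top\sigma'$, which takes at most $(2n^2s)^r\le(4n^2)^r\,2nq$ values. It is therefore at least $5\rho/g$, which gives the second property.

(ii) We first turn samples $(\xi,b)$ into flagged blocks. Draw a good $a$. Take samples until one is accepted, accepting with probability $\prod_{i=1}^n\frac{qP_a(\xi_i)}{1+1/n}$. The acceptance rate exceeds $1/3$, and the accepted $\xi$ has law $P_a^n$. Draw row $i$ of $X$ conditionally on its inner product with $a$ being $\xi_i$. Then $X$ is a block independent of $a$. Set the flag to $1$ if $b\in[-n,n]$ modulo $q$.

LWE samples with secret $\sigma$ produce true flags, and uniform samples produce independent Bernoulli$(\rho)$ flags. A distinguisher with non-negligible advantage $\delta$ therefore tells LWE samples from uniform ones, given the hints. With probability at least $\delta/2$ over the key and hints, its conditional advantage is at least $\delta/2$.

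We use it to recover an LWE secret $\sigma'$. Draw $\sigma''$ and subtract $\langle\xi,\sigma''\rangle$ from each $b$, so that the secret becomes $\sigma$. If there are $j$ hints, draw their blocks and guess their values. The guess is correct with probability at least $(2q)^{-jr}$.

To test whether $\sigma_i=\gamma$, add a fresh uniform $\eta\in\mathbb Z_q$ to $\xi_i$ and add $\eta\gamma$ to $b$, in every sample. The result is an LWE sample if $\gamma=\sigma_i$, and is uniform otherwise. Estimating the distinguisher's acceptance probabilities to within $\delta/10$ on fresh samples identifies every $\sigma_i$. We recover $\sigma'$ with non-negligible probability, a contradiction. ∎

## A.4 Hiding One Key

An *environment* interacts for polynomially many rounds with a box that holds a random key. On each round the box shows a fresh block. The environment then chooses $p\in\{0\}\cup[g^2\rho,1]$ and receives a bit $z$.

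- If $p=0$ the query is *open*. It costs $\rho$, and $z=F(v)$.
- If $p>0$ the query is *masked*, and it costs $\rho^2/p$. In the *sharp* box, $z$ has mean $p+(1-p)F(v)$. In the *smooth* box, it has mean $p+(1-p)\omega(v)$.

The environment may stop querying at any time. Its total cost must be at most $g^{-4}$ on every transcript.

**Lemma 8** *(i) Assume LWE. No efficient environment distinguishes the sharp box from the smooth box with non-negligible advantage.*

*(ii) Take any environment, and any box whose masked bits have mean $p+(1-p)\delta$, where $|\delta|\le2\rho$ and $\delta$ is a function of the key and the environment's view. For each round $t$ the following is overwhelmingly likely. Either an earlier open query returned $1$, or $\mathbb E[\omega(v_t)\mid\text{view}]\ge3\rho/g$, where the view is taken just before the bit of round $t$ is returned.*

**Proof:** (i) For each box we define a *reference* box. The sharp reference returns the OR of a Bernoulli$(p)$ bit and the flag. The smooth reference does the same, except that on masked queries it replaces the flag by an independent Bernoulli$(\rho)$ bit.

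Fix either box. Let $Q_t$ be the conditional law of $z_t$ in its reference, given the key and everything so far. In both cases, the law in the box itself is $Q_t+\Delta_t$, with the same correction

$$\Delta_t(z)=(1-2z)(1-p_t)\,w(v_t).$$

If $\Delta_t\ne0$, then $v_t\neq0$ and $Q_t(0)\ge(1-p_t)/2>0$. In that case $Q_t(1)\ge p_t$ on a masked query, and $Q_t(1)=w(v_t)>0$ on an open one.

Put $\epsilon_t=\Delta_t(z_t)/Q_t(z_t)$, and put $\epsilon_t=0$ after the environment stops. Under the reference these are martingale differences, with conditional variance

$$V_t=\frac{(1-p_t)^2w(v_t)^2}{Q_t(0)\,Q_t(1)}$$

when $\Delta_t\ne0$, and $V_t=0$ otherwise. This is at most $8\rho^2/p_t$ on a masked query and at most $4\rho$ on an open one. Hence $\sum_tV_t\le8g^{-4}$.

Define the martingales

$$R_j(t)=\sum_{I\subseteq[t],\,|I|\ge j}\ \prod_{i\in I}\epsilon_i ,$$

and omit $t$ for their final values. The likelihood ratio of the box to its reference is $R_0=\prod_t(1+\epsilon_t)$, and $\mathbb E[R_0^2]\le\exp(8g^{-4})\le2$. For $j\ge1$ we have $R_j(t)-R_j(t-1)=\epsilon_tR_{j-1}(t-1)$. Doob's inequality now gives

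$$\mathbb E[R_j^2]\le8g^{-4}\,\mathbb E\big[\max_tR_{j-1}(t)^2\big]\le32g^{-4}\,\mathbb E[R_{j-1}^2]\le2(32g^{-4})^j .$$

Let $Y\in\{0,1\}$ be the environment's output, and fix a constant $j$. We obtain

$$\Big|\,\mathbb E_{\rm box}[Y]-\sum_{|I|<j}\mathbb E_{\rm ref}\Big[Y\prod_{t\in I}\epsilon_t\Big]\Big|\le\sqrt{2(32g^{-4})^j}. \tag{3}$$

Consider the experiment that returns a fair bit on the rounds in $I$ and follows the reference elsewhere. The term of $I$ in Eq. (3) equals $2^{|I|}\,\mathbb E[Y\prod_{t\in I}\Delta_t(z_t)]$ in this experiment.

The experiment and its bounded statistic can be computed efficiently, from hints for the rounds in $I$ and flagged blocks for the rest. By Lemma 7(ii), replacing all flags by independent bits changes the term negligibly. After that replacement, the sharp and smooth experiments are identical.

The sum in Eq. (3) has polynomially many terms. So the two boxes differ by at most a negligible amount plus twice the right-hand side of Eq. (3). This holds for every constant $j$, which proves (i).

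(ii) Let $\mathcal R$ be the law of the view when masked bits are Bernoulli$(p)$ and open bits are $0$. It does not depend on the key. Consider a view in which no open query returned $1$. Its likelihood given $\sigma$, relative to $\mathcal R$, is $\mathbf 1_{\mathcal H}\,\Pi$. Here $\mathcal H$ is the event that $\sigma$ fires on no block of an earlier open query, and

$$\Pi=\prod_{\text{masked }i<t}(1+\epsilon_i),\qquad\epsilon_i=\delta_i\,(z_i-p_i)/p_i .$$

Under $\mathcal R$ the $\epsilon_i$ are martingale differences with $|\epsilon_i|\le2g^{-2}$. Their conditional variances sum to at most $4g^{-4}$. For $|\eta|\le g^2$ we have $(1+\epsilon_i)^\eta\le1+\eta\epsilon_i+O(g^4\epsilon_i^2)$, and therefore $\mathbb E_{\mathcal R}[\Pi^\eta]=O(1)$.

By Markov's inequality and Lemma 7(i), outside a set $B$ of views of negligible $\mathcal R$-probability, all blocks are typical and

$$\mathbb E_\sigma\big[\Pi^{g^2}+\Pi^{-g^2}\big]\le e^n .$$

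The true probability of a view in $B$ with no open $1$ is at most $\mathbb E_{\mathcal R}\mathbb E_\sigma[\mathbf 1_B\Pi]$. This is negligible by Cauchy–Schwarz.

Outside $B$, Jensen's inequality gives

$$\mathbb E_\sigma|\Pi-1|\le\mathbb E_\sigma\max\{\Pi,1/\Pi\}-1\le e^{n/g^2}-1 .$$

Typicality and the cost limit give $\Pr_\sigma[\mathcal H^c]\le2g^{-4}$. The $L_1$ distance between the posterior and the prior of $\sigma$ is thus at most $2\,\mathbb E_\sigma|\mathbf 1_{\mathcal H}\Pi-1|\le1/g$. The block of round $t$ is typical and $|\omega|\le\rho$, so the posterior mean of $\omega(v_t)$ is at least $4\rho/g-\rho/g$. ∎

## A.5 Proof of Thm. 3

**Parameters.** Let $J=\lceil13/\varepsilon\rceil$, $r=14J^2$ and $g=n^{3r}$, and set

$$k=g^J,\qquad f_\ell=g^\ell k^{-6}\ \ (0\le\ell\le J),\qquad\tau=k^5g^{-12},\qquad T=\lfloor k\tau/(4A)\rfloor .$$

For each *level* $\ell=1,\dots,J$, use Bertrand's postulate to choose a prime $q_\ell$ with $\rho_\ell=(2n+1)/q_\ell\in[gf_\ell,2gf_\ell]$. Then $q_\ell\ge k^4$ and $2nq_\ell\le k^6$, so $s_\ell\le2n^{18J}$. The conditions of Appendix A.3 hold at every level.

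**The game.** Each label $c\in\{1,\dots,k\}$ has an independent key at each level, and all labels start *active*. On each of $T$ rounds, one fresh block per level is shown to a player. A label *fires* if one of its keys fires on the block of that level, or if a fresh private coin of bias $f_0$ comes up.

The player partitions the active labels into at most $A$ nonempty cells. For each cell $S$ it receives a bit $z_S$, which says whether some label in $S$ fired. A cell is *small* if $|S|<g^5$, and *large* otherwise. Each label in $S$ is charged $1/|S|$. A label *retires*, and stops being active, once its total charge reaches $\tau$ or it lies in a small cell with $z_S=1$.

**Hybrid games.** In the game $\mathsf G(\ell,i)$, the *smoothed* keys are all keys of levels below $\ell$, together with the level-$\ell$ keys of labels $1,\dots,i$. Small cells are answered as before. For a key $\kappa$, let $\pi_\kappa$ be its current value of $\omega(v)$ if it is smoothed, and of $F(v)$ otherwise. For a large cell, define

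$$P_S=1-(1-f_0)^{|S|}\prod_{\text{keys }\kappa\text{ of labels in }S}(1-\pi_\kappa).$$

The bit $z_S$ is drawn with mean $\max\{P_S,\ f_{\ell-1}|S|/2\}$, and we call the second quantity the *floor*. In $\mathsf G(1,0)$ the floor has no effect, so this is the real game. The last hybrid is $\mathsf G(J+1,0)$.

Fix a key $\kappa$ of level $\ell'\le\ell$, and regard the rest of the game as an environment for it. While its label is active, the environment makes an open query when the label is in a small cell, and a masked query when it is in a large one.

Suppose the masked queries use $p\ge f_{\ell'-1}|S|/2$. Then $p\ge\rho_{\ell'}|S|/(4g^2)\ge g^2\rho_{\ell'}$, as required. Every query, open or masked, costs at most $g^5\rho_{\ell'}/|S|$. So the total cost is at most

$$(\tau+1)\,g^5\cdot2gf_J\le g^{-4}. \tag{4}$$

**Lemma 9** *For every player in $\mathsf G(\ell,i)$, it is overwhelmingly likely that $P_S\ge\frac34f_{\ell-1}|S|$ for all large cells on all rounds.*

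**Proof:** Fix a round and a smoothed key $\kappa$ of level $\ell'$. On masked queries, let the environment use as $p$ the mean that $z_S$ would have if $\pi_\kappa$ were $0$. This is at least the floor, so Eq. (4) applies.

Write $P_S=1-(1-\pi_\kappa)W$. Restoring $\pi_\kappa$ changes the mean by at most $\rho_{\ell'}W$. If $p$ exceeds the floor, then $W=1-p$. Otherwise $p=o(1)$ and $W\le(1+2gf_J)^{kJ}=1+o(1)$. In both cases $W\le2(1-p)$, so Lemma 8(ii) applies.

An open query that returns $1$ retires the label. So with overwhelming probability, if the label is active then $\pi_\kappa$ has conditional mean at least $3f_{\ell'}$ given the environment's view.

Order the keys. Let $\mathcal G_\kappa$ consist of the keys before $\kappa$ and the player's view, including the current blocks and partition. The environment's view contains $\mathcal G_\kappa$, and $f_{\ell'}$ is inverse polynomial. Apply Markov's inequality to the conditional probability, given $\mathcal G_\kappa$, of the exceptional event above. It follows that $\mathbb E[\pi_\kappa\mid\mathcal G_\kappa]\ge2f_{\ell'}$ for an active label, with overwhelming probability.

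The cells are determined by the player's view. Suppose a cell contains $j$ smoothed keys of level $\ell'$. By the Azuma–Hoeffding inequality, with overwhelming probability their values sum to at least

$$2f_{\ell'}j-\rho_{\ell'}\sqrt{2jn}\ \ge\ f_{\ell'}j-\frac{n\rho_{\ell'}^2}{2f_{\ell'}}\ \ge\ f_{\ell'}(j-g^3).$$

Take a union bound over rounds, cells and levels, and consider $f_0|S|+\sum_\kappa\pi_\kappa$ for a large cell. Level $\ell-1$, or the coin term if $\ell=1$, contributes at least $f_{\ell-1}(|S|-g^3)$. Level $\ell$ contributes at least $-f_{\ell-1}g^4$. All other levels contribute non-negative amounts. The total is at least $0.9f_{\ell-1}|S|$, so

$$P_S\ge1-\exp(-0.9f_{\ell-1}|S|)\ge\tfrac34f_{\ell-1}|S|. \qquad\blacksquare$$

**Lemma 10** *Assume LWE. No efficient player distinguishes the real game from $\mathsf G(J+1,0)$ with non-negligible advantage.*

**Proof:** There are polynomially many hybrids, so it suffices to compare neighbours.

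The games $\mathsf G(\ell,k)$ and $\mathsf G(\ell+1,0)$ differ only in their floors. By Lemma 9 for the latter game, it is overwhelmingly likely that $P_S$ always exceeds both floors.

The games $\mathsf G(\ell,i-1)$ and $\mathsf G(\ell,i)$ differ in one key $\kappa$. Let its environment use as $p$ the value of $P_S$ at $\pi_\kappa=0$, and let it abort if $p<\frac23f_{\ell-1}|S|$. This environment is efficient and satisfies Eq. (4). Note that $\rho_\ell=o(f_{\ell-1}|S|)$ for large cells. So until an abort, the floor has no effect on the cell of $\kappa$. The sharp box then produces the first game, and the smooth box produces the second.

In the second game $|P_S-p|\le2\rho_\ell$, so an abort has negligible probability by Lemma 9. By Lemma 8(i) the same holds in the first game, and the two games are indistinguishable. ∎

**Estimates for the real game.** With overwhelming probability, the keys of each level are nonzero and pairwise linearly independent. Indeed, a nonzero key has at most $4n+1$ multiples that are possible keys, and each value has probability at most $2^{-n}$.

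Fix such keys. An entry of a block takes each value with probability at most $1/s_\ell$. So one key fires with probability at most $s_\ell^{-r}\le\rho_\ell$, and two keys of the same level both fire with probability at most $s_\ell^{-2r}$. Given the past, a label therefore fires with probability at most $\varphi:=3gf_J$, and two given labels both fire with probability at most $\varphi^2$.

At most $AT/\tau\le k/4$ labels retire because of their charge. The expected number that retire because of a small cell is at most $TAg^{10}\varphi\le k/g$. So at least $k/2$ labels stay active throughout, with probability $1-o(1)$.

Say that the game *fails* when two labels fire on the same round, or when more than $k$ coins have come up in total. The probability that it ever fails is at most $Tk^2\varphi^2+Tf_0\le g^{-10}$.

**The adversary.** First take $m=1$. The adversary runs the real game, using as cells the partition that the learner's question induces on the active labels. It sets $y_t$ to the active label that fires, or to an extra class $0$ if there is none. The remaining $C-k-1$ classes are never used. The label depends on earlier questions only.

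Before scaling, the input $\mathbf x_t$ has three parts:

- the tensor $\bigotimes_{\ell=1}^JX_\ell X_\ell^\top$ of the current blocks;
- a constant $1$;
- the indicators of the dyadic intervals of rounds that contain $t$, including $\{t\}$.

From the round of a failure onward, the adversary instead repeats a dummy unit vector, on a separate coordinate, with label $0$.

We now check separability. Let

$$\Gamma_c(t)=\prod_{\ell=1}^J\|X_\ell^\top\sigma_{c,\ell}\|^2 .$$

This is a non-negative integer that vanishes exactly when a key of $c$ fires. It is a linear function of the tensor, with weights $\bigotimes_\ell\sigma_{c,\ell}\sigma_{c,\ell}^\top$. Give the unused classes score $0$, give class $0$ score $1$, and give class $c$ the score

$$2-2\Gamma_c(t)+2\Gamma_c(t)\,[\![\text{the coin of $c$ came up on round }t]\!]-2\,[\![c\text{ retired before round }t]\!]. \tag{5}$$

Before a failure, this score is $2$ if $y_t=c$ and at most $0$ otherwise. On the dummy input, give class $0$ score $1$ and all other classes score $0$. All margins are then at least $1$. Moreover, $\mathbf u_c-\mathbf u_0$ separates class $c$ from the rest with unit margin, as Corollary 6 requires.

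The norm of the tensor, the norm of its weights, and $\Gamma_c(t)$ are each at most $(4rn^4\max_\ell s_\ell^2)^J\le n^{41J^2}\le g$. The coin terms in Eq. (5) need at most $k$ weights in total, on the coordinates $\{t\}$, each of size at most $2g$. The last term needs $O(\log T)$ weights of size $2$ per class, since the rounds after retirement split into that many dyadic intervals.

Divide the inputs by $2g$ and multiply the weights by $2g$. The inputs now lie in the unit ball. The total squared norm of the vectors $\mathbf u_c$, and also of the vectors $\mathbf u_c-\mathbf u_0$ for $1\le c\le k$, is $O(kg^4)\le k^{1+\varepsilon}$. The dimension, the bit length and $T$ are polynomial in $n$.

**Counting mistakes.** Fix a round $t$, and define an efficient player that builds the inputs from the blocks and runs the learner. On rounds before $t$, it submits the learner's cells. It returns the answer of the cell whose bit is $1$ if there is exactly one such cell, and the answer of class $0$ otherwise. Until a failure, this reproduces the interaction with our adversary.

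On round $t$ the player obtains $\hat y_t$. It rejects if fewer than $k/2$ labels are active. Otherwise it submits the active labels other than $\hat y_t$ as one cell, and accepts if the bit of that cell is $1$.

By Lemma 10, at least $k/2$ labels are active with probability $1-o(1)$ in $\mathsf G(J+1,0)$ as well. In that game the floor makes the player accept with probability at least $(1-o(1))kf_J/4$. By Lemma 10 again, it accepts in the real game with probability at least $kf_J/5$.

If the player accepts and the game has not failed by the end of round $t$, then $y_t\ne\hat y_t$. An earlier failure together with a firing on round $t$ has probability at most $g^{-10}k\varphi$. A first failure on round $t$ has probability at most $k^2\varphi^2+kf_0$. Both are $o(kf_J)$. So every round is a mistake with probability at least $kf_J/6$, and

$$\mathbb E[M]\ge\frac{Tkf_J}{6}\ge\frac{k^2}{25Ag^{12}}\ge\frac{k^{2-\varepsilon}}A .$$

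For general $m$, run $m$ independent copies in sequence on disjoint coordinates. Their squared norms add. The bound above holds for each copy, because an efficient player can simulate the earlier copies by itself. ∎

## A.6 Proof of Thm. 4

**Proof:** Keep $J,r,g,k$ and $f_0=k^{-6}$ as above. Use a single level, with $\rho\in[\sqrt k\,f_0,2\sqrt k\,f_0]$, and take $T=\lfloor1/(Ag^7f_0)\rfloor$. No label ever retires, so the adversary is oblivious.

The embedding above again gives separability with $U^2=k^{1+\varepsilon}$. The firing estimates now hold with $\varphi=2\rho$, and the game fails with probability at most $Tk^2\varphi^2+Tf_0\le2g^{-7}$.

Regard the game as an environment for the key of each label $c$. It makes an open query if the cell $S$ of $c$ has $|S|<4g^2\sqrt k$. Otherwise it makes a masked query, where $p$ is the probability that a coin or another key of $S$ fires, given those keys and the block. Then $p\ge f_0|S|/2\ge g^2\rho$. Either query costs at most $8g^2kf_0/|S|$, so the costs of all labels on all rounds sum to at most $8kg^{-5}$.

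Call $c$ *fresh* while its cost is at most $g^{-4}/2$ and none of its open queries has returned $1$. The environment stops when $c$ is no longer fresh. This respects the cost limit, since one query costs at most $\rho$. At most $16k/g$ labels exceed the cost threshold, and the expected number of open queries that return $1$ is at most $8kg^{-5}$. So on every round the expected number of fresh labels is $(1-o(1))k$.

Fix $t$, and let $E_c$ be the event that $c$ is fresh at the start of round $t$ and $\hat y_t\ne c$. Let the environment finish with a masked query with $p=1/2$ on round $t$. Apply Lemma 8(i) to the events $E_c$ and $E_c\cap\{z_t=1\}$, and then apply Lemma 8(ii). Up to negligible terms,

$$\mathbb E_{\rm sharp}[\mathbf 1_{E_c}F(v_t)]=\mathbb E_{\rm smooth}[\mathbf 1_{E_c}\,\omega(v_t)]\ge\frac{3\rho}g\Pr\nolimits_{\rm sharp}[E_c].$$

Summing over $c$, the expected number of labels other than $\hat y_t$ that fire on round $t$ is at least $2k\rho/g$. Runs that have failed by the end of round $t$ contribute at most $2g^{-7}k\varphi+k^2\varphi^2+kf_0=o(k\rho/g)$ to this count. So every round is a mistake with probability at least $k\rho/g$, and

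$$\mathbb E[M]\ge\frac{Tk\rho}{g}\ge\frac{k^{3/2}}{2Ag^8}\ge\frac{k^{3/2-\varepsilon}}{A}. \qquad\blacksquare$$
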